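# On Lloyd's algorithm: separation relative to the gain from one more center

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang and Monteleoni (2016) proved that a well-seeded Lloyd's algorithm misclassifies an $O(1/f^2)$ fraction of a dataset if the means of clusters of sizes $n_r,n_s$ are at least $f\sqrt{\phi_*}(1/\sqrt{n_r}+1/\sqrt{n_s})$ apart. Here $\phi_*$ is the $k$-means cost of the whole target clustering. We show that $\phi_*$ can be replaced by the amount that *one additional center* could save. In fixed dimension this holds as stated. In arbitrary dimension it holds if the additional center receives a constant discount on its cost.

For balanced, light-tailed clusters in dimension $d\le k$, the required separation falls from $\Theta(\sqrt k)$ cluster radii to $O(1)$ radii. The same improvement holds over the condition of Awasthi and Sheffet. The algorithm needs only the data and $k$. In fixed dimension, our assumption is within a constant factor of a property of every optimal $k$-means solution, and it holds whenever the optimal cost has a sharp enough elbow at $k$. Two constructions show that our error rate, and the separation we require for Lloyd's update to be stable, are optimal up to constants.

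## 1 Introduction

Lloyd's algorithm [12] is the usual way to compute a $k$-means clustering, although the problem is NP-hard even in the plane [13]. One explanation of its success is that it works on clusterable data. Such an explanation is only as broad as the clusterability assumption behind it.

Tang and Monteleoni [17] assume a target clustering whose means $\mu_r$, sizes $n_r$ and cost $\phi_*$ satisfy

$$\|\mu_r-\mu_s\|\ \ge\ f\sqrt{\phi_*}\Big(\frac1{\sqrt{n_r}}+\frac1{\sqrt{n_s}}\Big)\qquad\text{for all } r\ne s. \tag{1}$$

Their main theorem takes $f>32$ and a $g$-approximate seeding with $g<f^2/128-1$. It concludes that Lloyd's algorithm misclassifies at most an $81/(8f^2)$ fraction of the points.

Condition (1) charges each pair of clusters for the cost of all $k$ clusters. With $k$ clusters of equal size and radius, neighbors must be $\Omega(\sqrt k)$ radii apart. Placing many distant copies of an easy instance side by side destroys the condition, although the instance stays easy. We replace $\phi_*$ by a quantity that does not add up over distant parts of the data.

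### 1.1 Our contributions

Let $\Gamma_\epsilon$ be the largest amount by which one extra center can lower the cost of the target, when squared distances to that center are multiplied by $1-\epsilon$. Then $\Gamma_0\le\Gamma_\epsilon\le\Gamma_1=\phi_*$. We assume (1) with $\Gamma_\epsilon$ in place of $\phi_*$, for any one $\epsilon\in[0,1]$, and we put $D=\min\{2/\epsilon-1,\,8d\}$.

- **Convergence.** If $f$ is a large enough multiple of $D^{3/4}$, our seeding followed by Lloyd's algorithm misclassifies at most a $6D/f^2$ fraction of each cluster, at every iteration (Theorems 1 and 2). The case $\epsilon=1$ of Theorem 1 implies the main theorem of [17]. Already at $\epsilon=1/2$, where $D=3$, the assumption can be weaker by a factor $\Theta(\sqrt k)$.
- **Seeding.** The seeding and one assignment step need only $f\ge100\sqrt D$. Its main part can run on a uniform sample whose size is independent of $n$ (Theorem 3).
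- **Elbows.** In fixed dimension, a large ratio $(\mathrm{OPT}_{k-1}-\mathrm{OPT}_k)/(\mathrm{OPT}_k-\mathrm{OPT}_{k+1})$ suffices for approximate recovery of the optimal clustering (Corollary 2).
- **Optimality.** No algorithm has worst-case error below order $\min\{1,D/f^2\}$ (Theorem 4). At $f=D^{3/4}/14$, Lloyd's algorithm can misclassify a third of the data even when started at the true means (Theorem 5). So the threshold is $\Theta(\sqrt D)$ for recovery and $\Theta(D^{3/4})$ for the stability of Lloyd's update.

### 1.2 Related work

Ostrovsky et al. [15] analyzed Lloyd-type methods when $\mathrm{OPT}_k/\mathrm{OPT}_{k-1}$ is small. Weak-deletion stability [1] also compares the loss of a center with the total cost. Kumar and Kannan [11] introduced a spectral-norm condition, which Awasthi and Sheffet [3] weakened. Among the deterministic center-separation conditions for Lloyd's algorithm that we know, that of [3] is the weakest. It coincides with (1) when $d\le k$. Appendix A shows that, after the projection used in [3], it is a special case of ours.

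Separation independent of $k$ is known under assumptions of other kinds, such as a margin at every point [2] or spherical Gaussian components in low dimension [16]. For uniform mixtures with only bounded covariances, order $\sqrt k$ standard deviations are necessary and sufficient in the worst case [6]. We assume neither a margin nor a distribution. The elbow heuristic goes back to [18]. It can select the wrong $k$ [4]; our result concerns recovery when a sharp elbow is present.

Several ingredients are borrowed. The quantity $\Gamma_0$ is the smallest opening price at which the points' current costs are feasible for the dual of the facility location program [9]. Solutions that an extra center barely improves also appear in coreset constructions [5]. Our seeding combines the greedy choice of balls of Mettu and Plaxton [14], farthest-first traversal [8], and a trimmed mean as in [15, 3]. Lemma 3 is a form of Lemma 2 in [17].

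## 2 Preliminaries

The dataset $X$ is a multiset of $n$ points in $\mathbb R^d$. For nonempty $A\subseteq X$, let $m(A)$ be its mean and let $\phi(A)=\sum_{x\in A}\|x-m(A)\|^2$. We use the standard identity (see, e.g., [10])

$$\sum_{x\in A}\|x-z\|^2=\phi(A)+|A|\,\|m(A)-z\|^2. \tag{2}$$

The target $T_*=\{T_1,\dots,T_k\}$ is any partition of $X$ into $k\ge2$ nonempty clusters. It need not be optimal. Write $n_r=|T_r|$, $\mu_r=m(T_r)$ and $\Delta_{rs}=\|\mu_r-\mu_s\|$. For $x\in T_r$ let $e(x)=\|x-\mu_r\|$, so that $\phi_*=\sum_x e(x)^2$. We exclude the trivial case $\phi_*=0$. The optimal $j$-means cost is $\mathrm{OPT}_j$.

Given centers $\nu_1,\dots,\nu_k$, an iteration of Lloyd's algorithm assigns each point to a nearest center, with ties broken arbitrarily. This gives clusters $S_1,\dots,S_k$, and each $\nu_r$ is then replaced by $m(S_r)$. Misclassification is counted up to relabeling of the clusters.

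### 2.1 The clusterability assumption

**Definition 1** (Marginal gain). For $\epsilon\in[0,1]$, let

$$\Gamma_\epsilon:=\max_{y\in\mathbb R^d}\sum_{x\in X}\big(e(x)^2-(1-\epsilon)\|x-y\|^2\big)_+=\max_{\emptyset\ne A\subseteq X}\Big[\sum_{x\in A}e(x)^2-(1-\epsilon)\phi(A)\Big].$$

The two expressions agree by (2). We have $0<\max_x e(x)^2\le\Gamma_0\le\Gamma_\epsilon\le\Gamma_1=\phi_*$.

**Definition 2** (Marginal separability). The pair $(X,T_*)$ is *$(f,\epsilon)$-separable* if

$$\Delta_{rs}\ge f(\rho_r+\rho_s)\quad\text{for all }r\neq s,\qquad\text{where }\rho_r:=\sqrt{\Gamma_\epsilon/n_r}.$$

Throughout, $\Gamma=\Gamma_\epsilon$ and

$$D:=\min\{2/\epsilon-1,\ 8d\}\ \ge 1,$$

with $2/0=\infty$. Our algorithm does not use $f$, $\epsilon$ or $\Gamma$, so its guarantees hold for whichever $\epsilon$ is best for the data.

At $\epsilon=0$, a constant-factor weakening of our assumption is satisfied by every dataset.

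**Proposition 1.** *Every optimal $k$-means clustering is $(1/5,0)$-separable.*

## 3 Convergence of Lloyd's algorithm under marginal separability

Analyses under (1) bound the total cost of all misclassified points by $\phi_*$. We must instead control the points that enter or leave one cluster, although they may come from all the other clusters. Two lemmas do this. Proofs are in Appendix B.

The first says that a set of points cannot pull far in a common direction, because an extra center would profit from that pull.

**Lemma 1.** *For every $A\subseteq X$ and $z\in\mathbb R^d$,*

$$\Big\|\sum_{x\in A}(x-z)\Big\|^2\le|A|\Big(\Gamma_0+\sum_{x\in A}\big(\|x-z\|^2-e(x)^2\big)\Big).$$

The second is a tail bound for the points that are almost as close to $\mu_r$ as to their own mean. Let

$$W_r:=\{x\in X:\ \|x-\mu_r\|^2\le(1+1/D)\,e(x)^2\}\ \supseteq\ T_r .$$

**Lemma 2.** *For every $r$ and $t>0$, at most $D\Gamma/t^2$ points of $W_r$ have $e(x)\ge t$.*

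When the centers are accurate, every misclassified point lies in such a tail.

**Lemma 3.** *Let $(X,T_*)$ be $(f,\epsilon)$-separable, and let $\|\nu_r-\mu_r\|\le\gamma f\rho_r$ for all $r$, with $\gamma\le1/8$. If $x\in T_r\cap S_s$ and $r\ne s$, then*

$$e(x)\ge\tfrac7{16}f(\rho_r+\rho_s)\qquad\text{and}\qquad\|x-\mu_s\|\le\tfrac{1+\gamma}{1-\gamma}\,e(x).$$

### 3.1 Local convergence

**Theorem 1.** *Let $(X,T_*)$ be $(f,\epsilon)$-separable with $f\ge10D^{3/4}$. Start Lloyd's algorithm from centers with $\|\nu_r-\mu_r\|\le\frac{f}{8D}\rho_r$ for all $r$. Then at every iteration, and for every $r$,*

$$|S_r\triangle T_r|\le\frac{6D}{f^2}\,n_r,\qquad\|m(S_r)-\mu_r\|\le\frac{12\sqrt D}{f}\,\rho_r .$$

*The updated centers have $k$-means cost at most $(1+83\sqrt D/f^2)\,\phi_*$.*

Taking $\epsilon=1$ gives back the main theorem of [17], since $g<f^2/128-1$ implies $1+\sqrt g<f/8$.

**Corollary 1.** *Assume (1) with $f\ge10$. After any $g$-approximate seeding with $1+\sqrt g\le f/8$, every iteration satisfies $\sum_r|S_r\triangle T_r|\le6n/f^2$.*

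### 3.2 Global convergence

When $\Gamma\ll\phi_*$, a constant-factor approximation may miss whole clusters, so we need a different seeding. It is Algorithm 1 of Section 4. Our main result follows.

**Theorem 2.** *Let $(X,T_*)$ be $(f,\epsilon)$-separable with $f\ge\max\{100\sqrt D,\,10D^{3/4}\}$. Seed Lloyd's algorithm with Algorithm 1 in full mode, which is deterministic, runs in polynomial time, and receives only $X$ and $k$. Then all conclusions of Theorem 1 hold at every iteration. In particular, at convergence at most a $6D/f^2$ fraction of each target cluster is misclassified.*

The assumption can be read off the curve of optimal costs. For $\mathrm{OPT}_k>0$, define the *elbow ratio*

$$\mathcal E_k:=\frac{\mathrm{OPT}_{k-1}-\mathrm{OPT}_k}{\mathrm{OPT}_k-\mathrm{OPT}_{k+1}}.$$

**Corollary 2.** *There is an absolute constant $C$ with the following property. If $\mathcal E_k\ge Cd$, then Algorithm 1 in full mode and one assignment step misclassify at most a $96d/\mathcal E_k$ fraction of each cluster of an optimal $k$-means solution. If $\mathcal E_k\ge Cd^{3/2}$, the same holds at every iteration of Lloyd's algorithm, and the cost after each iteration is at most $(1+470\sqrt d/\mathcal E_k)\,\mathrm{OPT}_k$.*

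The condition of [15] asks that $\mathrm{OPT}_{k-1}-\mathrm{OPT}_k$ dominate the entire remaining cost. In fixed dimension, it therefore only needs to dominate the next decrease.

## 4 Seeding by uniform sampling and disjoint balls

The seeding attaches a ball to each sampled point. The radii depend on a price $\lambda$. Once $\lambda$ reaches the marginal gain, rescaled to the sample, every ball contains a target mean, so at most $k$ balls can be disjoint. At lower prices each target mean still has a small ball near it. This lets us find a suitable price by doubling.

> **Algorithm 1.** Input: $X$ and $k$.
>
> 1. In *full mode*, set $Y=X$, $\ell=n$ and $q=1$. In *sampled mode*, we are also given $0<p\le\min_r n_r/n$ and $k\le\ell\le n$. Let $Y$ consist of $\ell$ independent uniform draws from $X$, and set $q=\lceil p\ell/4\rceil$.
> 2. Choose $k$ pivots in $Y$ by farthest-first traversal. Let $h$ be the largest distance from a point of $Y$ to its nearest pivot. Set $\lambda=h^2\ell/n$.
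> 3. For $y\in Y$, let $d_j(y)$ be the $j$-th smallest of its distances to the members of $Y$, itself included. Put
> $$R_\lambda(y)=\min_{q\le j\le\ell}\Big(2d_j(y)+\sqrt{\lambda/j}\Big).$$
> Scan the closed balls $B(y,R_\lambda(y))$ by increasing radius, keeping each ball that is disjoint from those already kept. If more than $k$ are kept, double $\lambda$ and repeat this step.
> 4. Let $z_1,z_2,\dots$ be the centers of the kept balls. Output the means $\nu_r$ of the sets
> $$Z_r=\{x\in X:\ 2\|x-z_r\|\le\|x-z_s\|\text{ for all }s\ne r\}.$$

Let $t_r=\sqrt{2D}\,\rho_r$ and $K_r=\{x\in T_r:e(x)<t_r\}$. By Lemma 2, $|K_r|\ge n_r/2$. Put $j_r=\lceil\ell n_r/(4n)\rceil$, and note that $j_r\ge q$. Call $Y$ *regular* if

- (i) for each $r$, at least $j_r$ members of $Y$ lie in $K_r$;
- (ii) for each $y\in Y$ and $q\le j\le\ell$, the ball $B(y,d_j(y))$ contains at least $jn/(4\ell)$ points of $X$.

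**Lemma 4.** *In full mode $Y$ is regular. In sampled mode it is regular with probability at least $1-3\ell^2\exp(-p\ell/16)$.*

**Lemma 5.** *Let $(X,T_*)$ be $(f,\epsilon)$-separable with $f\ge100\sqrt D$, and let $Y$ be regular. Then Step 3 ends with exactly $k$ balls. After relabeling, $\|z_r-\mu_r\|\le25\sqrt D\,\rho_r$ for all $r$.*

**Theorem 3.** *Steps 1–3 take $O(\ell^2(d+\log n))$ arithmetic operations, and Step 4 takes $O(nkd)$. Under the hypotheses of Lemma 5, the output satisfies*

$$\|\nu_r-\mu_r\|\le\frac{9\sqrt D}{f}\,\rho_r\qquad\text{for all }r,$$

*and assigning each point to a nearest $\nu_r$ misclassifies at most a $6D/f^2$ fraction of each target cluster.*

Thus Theorem 2 also holds in sampled mode, with probability $1-\delta$, for a sample of size $\ell=O\big(\frac1p\log\frac1{p\delta}\big)$. The analysis of sampling and Single-Linkage in [17] requires (1). It also needs $f$ to grow with the imbalance of the clusters, with the sample size, and with the ratio of largest to mean squared radius within a cluster. Theorem 3 has none of these requirements.

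## 5 The limits of recovery and of Lloyd's update

The first result shows that the rate $D/f^2$ and the requirement $f=\Omega(\sqrt D)$ are optimal for all algorithms.

**Theorem 4.** *Let $d\ge3$, $\epsilon\in[0,1]$ and $f\ge1$. Some dataset in $\mathbb R^d$ has two $(f,\epsilon)$-separable $k$-clusterings with the following property. Every algorithm that outputs at most $k$ clusters misclassifies, in expectation, at least a $\frac1{1362}\min\{1,D/f^2\}$ fraction of the points with respect to one of the two.*

The second shows that the requirement $f=\Omega(D^{3/4})$ in Theorem 1 is optimal.

**Theorem 5.** *Let $H\ge16$ be an even integer and let $\epsilon=1/H^2$. There is an $(f,\epsilon)$-separable pair with $D=2H^2-1$ and $f\ge D^{3/4}/14$ on which Lloyd's algorithm, started at the target means, converges to a clustering that misclassifies at least a third of the points.*

Both constructions are in Appendix C. Between the two thresholds, one assignment step is accurate, but further iterations can destroy the clustering.

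## 6 Open questions

Theorem 5 is proved in the regime $D=2/\epsilon-1$. We do not know whether the powers $d$ and $d^{3/2}$ in Corollary 2 are necessary for the elbow ratio itself. We also made no attempt to optimize the constants.

## 7 Appendix A: relation to earlier assumptions

**Frobenius-norm separation.** Condition (1) is exactly $(f,1)$-separability. It implies $(f,\epsilon)$-separability for every $\epsilon$. By the proof of Corollary 2, $\Delta_{rs}^2\ge\frac12(\mathrm{OPT}_{k-1}-\mathrm{OPT}_k)(n_r^{-1/2}+n_s^{-1/2})^2$ for an optimal clustering. So the condition $\mathrm{OPT}_k\le\alpha\,\mathrm{OPT}_{k-1}$ of [15] implies (1) with $f^2=(1/\alpha-1)/2$.

**Spectral-norm separation.** View $X$ as an $n\times d$ matrix, and let $E$ have rows $x-\mu_r$ for $x\in T_r$. Put $\psi=\min\{k\|E\|^2,\phi_*\}$. Awasthi and Sheffet [3] assume $\Delta_{rs}\ge c\sqrt\psi\,(n_r^{-1/2}+n_s^{-1/2})$. They first apply the projection $P$ onto the top $k$ right singular vectors of $X$, where $P=I$ if $d\le k$.

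**Proposition 2.** *Under this assumption, $(XP,T_*)$ is $(c-1,1)$-separable.*

*Proof.* The projected cost is $\|EP\|_F^2\le\psi$. Since $X-E$ has rank at most $k$, we have $\|X(I-P)\|\le\|E\|\le\sqrt\psi$. Hence the projection moves $\mu_r$ by at most $\sqrt{\psi/n_r}$. The triangle inequality finishes the proof. ∎

**A gap of order $\sqrt k$.** The next statement allows clusters whose tails overlap. Let $n_{\max}$ and $n_{\min}$ be the largest and smallest cluster sizes.

**Proposition 3.** *Suppose that $\frac1{n_r}\sum_{x\in T_r}e(x)^{2d+2}\le R^{2d+2}$ for all $r$, and that $\Delta:=\min_{r\ne s}\Delta_{rs}\ge10R$. Then $\Gamma_{1/2}\le2n_{\max}R^2$. In particular, the pair is $(f,1/2)$-separable if also $\Delta\ge fR\sqrt{8n_{\max}/n_{\min}}$.*

*Proof.* Fix $y$, and let $L_1\le L_2\le\cdots$ be its distances to the means. The open balls of radius $\Delta/2$ around the means are disjoint. For $j\ge2$ we have $L_j\ge\Delta/2$, so the first $j$ of these balls lie in $B(y,2L_j)$. Comparing volumes gives $L_j\ge\Delta j^{1/d}/4$.

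A point contributes to the gain at $y$ only if $\|x-y\|<\sqrt2\,e(x)$. In the $j$-th cluster, for $j\ge2$, this forces $e(x)>L_j/2.5\ge Rj^{1/d}$. By the moment bound, that cluster contributes at most $n_{\max}R^2/j^2$. The first cluster contributes at most $n_{\max}R^2$, by Jensen's inequality. Now sum over $j$. ∎

Take clusters of equal size whose root mean square radius is $\Omega(R)$. For comparison, a spherical Gaussian has root mean square radius at least $R/\sqrt3$ in every dimension, when $R$ is its $(2d+2)$-th moment radius. Theorem 2 applies once $\Delta$ is a large enough absolute constant times $R$.

On the same data, $\sqrt{\phi_*/n_r}=\Omega(\sqrt k\,R)$. So (1) needs $\Delta=\Omega(\sqrt k\,R)$, and so does [3] when $d\le k$. Since $\|E\|^2\ge\phi_*/d$, even the condition of [3] with $\psi$ replaced by $\|E\|^2$ would need $\Delta=\Omega(\sqrt{k/d}\,R)$.

## 8 Appendix B: proofs of the guarantees

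*Proof of Lemma 1.* The empty set is trivial. Otherwise, Definition 1 and (2) give

$$\Gamma_0\ge\sum_{x\in A}e(x)^2-\phi(A)=\sum_{x\in A}\big(e(x)^2-\|x-z\|^2\big)+|A|\,\|m(A)-z\|^2 .$$

Rearrange and multiply by $|A|$. ∎

*Proof of Proposition 1.* Let the set $A$ attain $\Gamma_0$, and take $r\ne s$ with $n_s\le n_r$. Replace the center $\mu_s$ by $m(A)$. Assign $A$ to the new center and $T_s\setminus A$ to $\mu_r$. Lemma 1 gives $\|\sum_{x\in T_s\setminus A}(x-\mu_s)\|\le\sqrt{n_s\Gamma_0}$. So the change in cost is at most

$$-\Gamma_0+n_s\Delta_{rs}^2+2\Delta_{rs}\sqrt{n_s\Gamma_0}.$$

By optimality this is nonnegative. Hence $\Delta_{rs}\ge(\sqrt2-1)\rho_s\ge(\rho_r+\rho_s)/5$. ∎

*Proof of Lemma 2.* Suppose first that $D=2/\epsilon-1$. Then $1-(1-\epsilon)(1+1/D)=1/D$. Taking $y=\mu_r$ in Definition 1 gives $\sum_{x\in W_r}e(x)^2\le D\Gamma$, and the claim follows.

Now suppose that $D=8d$. We place the extra center at the random point

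$$y=\mu_r+\frac td\sqrt{\frac2\pi}\;G,$$

where $G$ is a standard Gaussian vector. Fix $x\in W_r$ with $t\le e(x)<2t$, and abbreviate $e=e(x)$. Write $x-\mu_r=bu$, with $u$ a unit vector and $0\le b\le e\sqrt{1+1/(8d)}$. The event $\langle u,G\rangle\ge0$ has probability $1/2$. The integrals of $\langle u,G\rangle$ and $\|G\|^2$ over it are $1/\sqrt{2\pi}$ and $d/2$. Restricting to this event gives

$$\mathbb E\big(e^2-\|x-y\|^2\big)_+\ \ge\ \frac{e^2-b^2}2+\frac{2tb-t^2}{\pi d}.$$

The right side is concave in $b$, so it suffices to check the two endpoints. At $b=0$ it is at least $t^2(\frac12-\frac1\pi)\ge\frac{t^2}{6d}$. At the other endpoint it is at least

$$-\frac{e^2}{16d}+\frac{te}{\pi d}\ \ge\ \frac{te}d\Big(\frac1\pi-\frac18\Big)\ \ge\ \frac{t^2}{6d}.$$

For every $y$, the sum of these positive parts over all points is at most $\Gamma_0$. Hence at most $6d\,\Gamma_0/t^2$ points of $W_r$ have $t\le e(x)<2t$. Summing this bound over $t,2t,4t,\dots$ gives $8d\,\Gamma_0/t^2\le D\Gamma/t^2$. ∎

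*Proof of Lemma 3.* From $\|x-\nu_s\|\le\|x-\nu_r\|$ we get $\|x-\mu_s\|\le e(x)+\gamma\Delta_{rs}$. Therefore $\Delta_{rs}\le2e(x)+\gamma\Delta_{rs}$, that is, $\Delta_{rs}\le2e(x)/(1-\gamma)$. This gives the first claim. Substituting it into the bound on $\|x-\mu_s\|$ gives the second. ∎

*Proof of Theorem 1.* We analyze one iteration and then check that the hypothesis persists. Let $\gamma=1/(8D)$. Then

$$\Big(\frac{1+\gamma}{1-\gamma}\Big)^2=1+\frac{4\gamma}{(1-\gamma)^2}\le1+\frac1D .$$

Fix $r$, and put $M_r=S_r\triangle T_r$ and $t=\frac7{16}f\rho_r$. By Lemma 3, $M_r\subseteq W_r$, and $e(x)\ge t$ on $M_r$. Lemma 2 gives

$$|M_r|\le\frac{256}{49}\cdot\frac{D}{f^2}\,n_r\le\frac{6D}{f^2}\,n_r .$$

Since $f^2\ge100D$, it follows that $|S_r|\ge0.94\,n_r$.

Let $\delta_r=\|m(S_r)-\mu_r\|$. The vectors $x-\mu_r$ sum to zero over $T_r$, so

$$|S_r|\big(m(S_r)-\mu_r\big)=\sum_{x\in S_r\setminus T_r}(x-\mu_r)-\sum_{x\in T_r\setminus S_r}(x-\mu_r). \tag{3}$$

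For $i\ge0$ let $A_i=\{x\in M_r:2^it\le e(x)<2^{i+1}t\}$. Lemma 2 gives $|A_i|\le D\Gamma/(4^it^2)$, and hence $\sum_{x\in A_i}e(x)^2\le4D\Gamma$.

Apply Lemma 1 with $z=\mu_r$ to $A_i\setminus T_r$ and to $A_i\cap T_r$. The terms $\|x-\mu_r\|^2-e(x)^2$ are at most $e(x)^2/D$ on the first set and zero on the second. So the contribution of $A_i$ to (3) has norm at most

$$\sqrt{5\Gamma\,|A_i\setminus T_r|}+\sqrt{\Gamma\,|A_i\cap T_r|}\ \le\ \sqrt{6\Gamma|A_i|}\ \le\ \frac{\sqrt{6D}\,\Gamma}{2^it}.$$

Summing over $i$ and using $\Gamma=n_r\rho_r^2$, we get

$$\delta_r\le\frac{2\sqrt{6D}\,\Gamma}{0.94\,n_rt}\le\frac{12\sqrt D}f\,\rho_r .$$

This is at most $f\rho_r/(8D)$, because $f^2\ge96D^{3/2}$. The hypothesis therefore holds at the next iteration, and by induction at all of them.

For the cost, note that $\|x-\mu_r\|\le\sqrt2\,e(x)\le\sqrt2\,e(x)^2/t$ on $M_r$. Bound one factor $\delta_r$ by the last display and the other by (3):

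$$n_r\delta_r^2\le\frac{12\sqrt D\,\rho_r}f\cdot\frac{\sqrt2}{0.94\,t}\sum_{x\in M_r}e(x)^2\le\frac{41.5\sqrt D}{f^2}\sum_{x\in M_r}e(x)^2 .$$

Each point lies in at most two of the sets $M_r$. By (2), assigning each $T_r$ to $m(S_r)$ costs $\phi_*+\sum_rn_r\delta_r^2\le(1+83\sqrt D/f^2)\phi_*$. ∎

*Proof of Corollary 1.* Here $\epsilon=1$, $D=1$ and $\Gamma=\phi_*$. Let $\nu(x)$ be a seed nearest to $x$. Minkowski's inequality gives

$$\Big(\sum_{x\in T_r}\|\nu(x)-\mu_r\|^2\Big)^{1/2}\le\sqrt{g\phi_*}+\sqrt{\phi_*}.$$

So some seed is within $(1+\sqrt g)\rho_r\le f\rho_r/8$ of $\mu_r$. These seeds are distinct by (1), and Theorem 1 applies. ∎

*Proof of Lemma 4.* In full mode, (i) follows from $|K_r|\ge n_r/2$, and (ii) is immediate.

In sampled mode, the number of draws in $K_r$ has mean at least $\ell n_r/(2n)\ge p\ell/2$. By the Chernoff bound [7], it falls below half its mean with probability at most $\exp(-p\ell/16)$.

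For (ii), fix $j\ge q$ and condition on one draw $y$. Let $U$ be the set of $x\in X$ for which $B(y,\|x-y\|)$ contains fewer than $jn/(4\ell)$ data points. Considering a point of $U$ farthest from $y$ shows that $|U|<jn/(4\ell)$. If (ii) fails for $(y,j)$, then the number $N$ of other draws that lie in $U$ is at least $j-1$. Since $\mathbb E\,2^N=(1+|U|/n)^{\ell-1}\le\exp(j/4)$, this has probability at most

$$2^{1-j}\exp(j/4)\le2\exp(-j/4)\le2\exp(-p\ell/16).$$

A union bound over the $k\le\ell$ clusters and at most $\ell^2$ pairs $(y,j)$ completes the proof. ∎

*Proof of Lemma 5.* Let $\lambda_*=4\ell\Gamma/n$.

First we show that Step 3 stops whenever $\lambda\ge\lambda_*$. Take $y\in Y$ and $q\le j\le\ell$, and let $A=X\cap B(y,d_j(y))$. We have $\sum_{x\in A}(e(x)^2-\|x-y\|^2)\le\Gamma$. So by (ii), some $x\in A$ satisfies

$$e(x)^2\le d_j(y)^2+\Gamma/|A|\le d_j(y)^2+\lambda/j .$$

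The target mean of $x$ is then within $2d_j(y)+\sqrt{\lambda/j}$ of $y$. Thus every ball $B(y,R_\lambda(y))$ contains a target mean, and at most $k$ balls are kept.

Next we show that the final $\lambda$ is at most $2\lambda_*$. If $h=0$, every ball contains a pivot, so the step stops at $\lambda=0$. If $h>0$, the pivots and a point farthest from them are $k+1$ points at pairwise distances at least $h$. Two of them share a target cluster, so $\Gamma\ge\max_xe(x)^2\ge h^2/4$. Hence the initial $\lambda$ lies in $(0,\lambda_*]$, and doubling ends at a value at most $2\lambda_*$.

Finally, fix $r$ and a sampled point $y\in K_r$. By (i), $d_{j_r}(y)\le2t_r$. Also $\lambda/j_r\le32\rho_r^2\le16t_r^2$. Hence $R_\lambda(y)\le8t_r$. The ball of $y$ is either kept or meets a kept ball of no larger radius. So some kept center is within

$$17t_r\le25\sqrt D\,\rho_r\le f\rho_r/4$$

of $\mu_r$. By separability, these centers are distinct for distinct $r$. At most $k$ balls are kept, so there are no others. ∎

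*Proof of Theorem 3.* Computing and sorting the sample distances takes $O(\ell^2(d+\log\ell))$ operations. Each round of Step 3 then takes $O(\ell^2)$. Once $\lambda\ge h^2\ell$, every radius is at least $h$, so every ball contains a pivot and the step stops. There are thus at most $1+\lceil\log_2n\rceil$ rounds. Step 4 only needs the two nearest centers of each point.

By Lemma 5, $\|z_r-\mu_r\|\le f\rho_r/4$ for all $r$. If $x\in Z_r\cap T_s$ with $s\ne r$, then

$$\|x-z_s\|-\|x-z_r\|\ge\tfrac13\big(\|x-z_s\|+\|x-z_r\|\big)\ge\tfrac13\|z_r-z_s\|\ge\tfrac14\Delta_{rs}.$$

The errors of $z_r$ and $z_s$ sum to at most $\Delta_{rs}/4$. So $\|x-\mu_r\|\le e(x)$, and therefore $e(x)\ge\Delta_{rs}/2\ge f\rho_r/2$.

If $x\in T_r\setminus Z_r$, then for some $s\ne r$,

$$2\big(e(x)+f\rho_r/4\big)>\Delta_{rs}-f\rho_s/4-e(x)\ge f\rho_r-e(x),$$

so $e(x)>f\rho_r/6$.

Every point of $Z_r\triangle T_r$ thus has $\|x-\mu_r\|\le e(x)$ and $e(x)\ge f\rho_r/6$. Lemma 2 gives $|Z_r\triangle T_r|\le36Dn_r/f^2\le0.0036\,n_r$. Use (3) with $Z_r$ in place of $S_r$, and apply Lemma 1 to each of its two sums:

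$$|Z_r|\,\|\nu_r-\mu_r\|\le\sqrt{2\Gamma\,|Z_r\triangle T_r|}\le\sqrt{72D}\;n_r\rho_r/f .$$

Hence $\|\nu_r-\mu_r\|\le9\sqrt D\,\rho_r/f\le f\rho_r/8$. By Lemma 3, each misclassified point of $T_r$ has $e(x)\ge\frac7{16}f\rho_r$. By Lemma 2 there are at most $6Dn_r/f^2$ such points. ∎

*Proof of Theorem 2.* By Lemma 4 and Theorem 3, each seed is within $9\sqrt D\,\rho_r/f$ of its target mean. This is at most $f\rho_r/(8D)$, since $f^2\ge72D^{3/2}$. Apply Theorem 1. ∎

*Proof of Corollary 2.* Let $T_*$ be optimal, and take $\epsilon=0$, so that $D=8d$. Adding a center shows that $\Gamma_0\le\mathrm{OPT}_k-\mathrm{OPT}_{k+1}$. Merging $T_r$ and $T_s$ shows that $\mathrm{OPT}_{k-1}-\mathrm{OPT}_k\le\frac{n_rn_s}{n_r+n_s}\Delta_{rs}^2$. Hence

$$\Delta_{rs}^2\ge\frac{\mathrm{OPT}_{k-1}-\mathrm{OPT}_k}2\Big(\frac1{\sqrt{n_r}}+\frac1{\sqrt{n_s}}\Big)^2\ge\frac{\mathcal E_k}2(\rho_r+\rho_s)^2 .$$

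Apply Theorems 3 and 2 with $f^2=\mathcal E_k/2$. The value $C=160000$ suffices. ∎

## 9 Appendix C: construction of the hard instances

*Proof of Theorem 4.* Let $k=2h+1$ be the largest odd integer not exceeding $\min\{d,\max\{3,1/\epsilon\}\}$. Then $h\ge1$ and $D\le8\min\{d,1/\epsilon\}\le8(2h+3)\le40h$.

Take orthonormal vectors $u_1,\dots,u_k$, with indices modulo $k$. The dataset has $N=\lceil16f^2\rceil$ copies of each *vertex* $u_r$, and one *edge point* $u_r+u_s$ for each unordered pair $r\ne s$. The cluster $T_r$ consists of the copies of $u_r$ and the points $u_r+u_{r+i}$ for $1\le i\le h$. The cluster $T'_r$ takes the points $u_r+u_{r-i}$ instead. By symmetry it suffices to check separability for $T$.

Each cluster has size $n_0=N+h$, and $\mu_r=u_r+\frac1{n_0}\sum_{i=1}^hu_{r+i}$. For each pair $r\ne s$, one of the coordinates $u_r,u_s$ shows that $\Delta_{rs}\ge1$. Edge points have $e(x)^2=1-2/n_0+h/n_0^2\le1$. Vertices have $e(x)^2=h/n_0^2\le1/64$.

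We claim that $\Gamma_\epsilon\le4$. If $k=3$, then $\Gamma_\epsilon\le\phi_*\le3$, as the centers $u_r$ show. Otherwise $\epsilon\le1/k\le1/5$. Fix an extra center $y$. A vertex contributes to the gain only if it is within $1/2$ of $y$. So the copies of at most one vertex contribute, and their total is at most $Nh/n_0^2\le1$.

Now let $A$ be a set of $a\ge1$ edge points, and put $Q=\|\sum_{x\in A}x\|^2/a$, so that $\phi(A)=2a-Q$. Distinct edges share at most one vertex, so $Q\le a+1$. Every vertex has degree below $k$, so $Q\le2k$. The contribution of $A$ is therefore at most

$$a-(1-\epsilon)(2a-Q)=(1-2\epsilon)(Q-a)+\epsilon Q\le3 .$$

This proves the claim. It follows that $f(\rho_r+\rho_s)\le4f/\sqrt{n_0}\le1\le\Delta_{rs}$.

We have $|T_r\cap T'_r|=N$, and $|T_r\cap T'_s|\le1$ for $r\ne s$. So the two clusterings disagree on $kh$ points under the best relabeling. By the triangle inequality, the errors of any output against $T$ and against $T'$ sum to at least $kh$. Against one of them, the expected fraction of errors is at least

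$$\frac h{2(N+h)}\ge\frac{h}{34f^2+2h}\ge\frac D{1360f^2+2D}\ge\frac{\min\{1,D/f^2\}}{1362}. \qquad ∎$$

*Proof of Theorem 5.* In this instance many small clusters are each pulled slightly outward. Each then loses one point to the same large cluster, and together these points carry its center away.

**The instance.** Put $h=H^2$, $\eta=1/h=\epsilon$, $N=H^3/8$ and $f=H^{3/2}/8$. For an integer $J\ge400$, chosen below, put

$$M=J(h+1)N,\qquad\theta=\frac J{M+J},\qquad\beta=\frac{\theta\eta}2 .$$

Neither $\theta$ nor $\beta$ depends on $J$. Take an orthonormal system consisting of vectors $a,z_1,\dots,z_J$ and $h/2$ further vectors for each $j\in[J]$. Let $V_j$ contain these further vectors and their negatives. The target clusters are as follows.

- $U$ consists of $M$ copies of the origin, and $U'$ of $M$ copies of $-\beta a$.
- For each $j$, the cluster $P_j$ contains the *defector* $x_j=\eta a+z_j$ and has mean $p_j=x_j+(1-\eta)z_j$.
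- For each $j$ and $v\in V_j$, the cluster $Q_{j,v}$ contains the *trigger* $x_{j,v}=p_j+z_j/H+v$ and has mean $x_{j,v}+(1+\eta)v$.

Each $P_j$ and $Q_{j,v}$ has $N-1$ other points, its *bulk*. These all sit at the one location that gives the stated mean. That location is within $(1+\eta)/(N-1)<0.01$ of the mean, on the side opposite the defector or trigger.

We have $n=3M$. The dimension exceeds $h$, so $D=2H^2-1$ and $f\ge D^{3/4}/14$.

**Separability.** Apart from the pair $U,U'$, all means are at least $1.9$ apart. Fix an extra center $y$. A point contributes to the gain only if it is within $1.01\,e(x)$ of $y$. In particular, $U$ and $U'$ contribute nothing.

- At most one bulk contributes, and it contributes at most $1$.
- A set of $b$ defectors has $\phi=b-1$. It contributes at most $b(1-\eta)^2-(1-\eta)(b-1)\le1$.
- Triggers with different $j$ are more than $3$ apart, so only one $j$ matters. A set of $b\le h$ of its triggers has $\phi\ge b-1$. It contributes at most $b(1+\eta)^2-(1-\eta)(b-1)\le4$.

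Thus $\Gamma_\epsilon\le6$. All clusters have size at least $N$, and $2f\sqrt{6/N}=\sqrt3<1.9$. For the pair $U,U'$, choose $J$ so large that $2f\sqrt{6/M}\le\beta$. The instance is then $(f,\epsilon)$-separable.

**The iterations.** We name each center after the cluster at whose mean it starts. All centers computed below stay within $0.1$ of their starting positions. This leaves few choices:

- Each bulk stays with its own center.
- A trigger $x_{j,v}$ chooses between $P_j$ and $Q_{j,v}$.
- A defector $x_j$ chooses among $P_j$, $U$ and $U'$.
- The points of $U\cup U'$ choose between $U$ and $U'$.

*Iteration 1.* Each trigger has squared distance $1+\eta<(1+\eta)^2$ from $p_j$, so it joins $P_j$. No other point moves. The center of $Q_{j,v}$ moves to its bulk, away from the trigger. The center of $P_j$ becomes $p_j+\xi z_j$, with $\xi=H/(N+h)\in[4\eta,8\eta]$. The triggers remain with $P_j$ as long as $0\le\xi\le1/H$.

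*Iteration 2.* Each defector is now at distance at least $1+3\eta$ from the center of $P_j$. It is at distance $\sqrt{1+\eta^2}$ from the origin, and farther from $-\beta a$. So it joins $U$. The center of $U$ becomes $\theta\bar x$, where

$$\bar x=\eta a+\frac1J\sum_jz_j,\qquad\eta\le\|\bar x\|<0.1 .$$

The shift of $P_j$ becomes $\xi=(H+1-\eta)/(N+h-1)\in[4\eta,9\eta]$, which is still at most $1/H$.

*Iteration 3.* Since $\|\theta\bar x\|\ge\theta\eta>\beta$, all copies of the origin join $U'$. We have $\langle x_j,\bar x\rangle=\|\bar x\|^2$. Hence $\|x_j-c\bar x\|\le\|x_j\|<\|x_j+c'a\|$ for all $c\in[0,1]$ and $c'>0$. The defectors therefore stay with the center of $U$. The centers of $U$ and $U'$ become $\bar x$ and $-\beta a/2$.

*Iteration 4.* The same inequalities keep the defectors in place, and the points of $U\cup U'$ are closer to $-\beta a/2$ than to $\bar x$. No point moves, so the algorithm has converged. It has merged $U$ and $U'$, and so it misclassifies at least $M=n/3$ points. ∎

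## References

[1] P. Awasthi, A. Blum, and O. Sheffet. Stability yields a PTAS for k-median and k-means clustering. In *FOCS*, 2010.

[2] P. Awasthi, A. Blum, and O. Sheffet. Center-based clustering under perturbation stability. *Information Processing Letters*, 2012.

[3] P. Awasthi and O. Sheffet. Improved spectral-norm bounds for clustering. In *APPROX-RANDOM*, 2012.

[4] C. Bhattacharyya, R. Kannan, and A. Kumar. Algorithms for finding k in k-means. arXiv:2012.04388, 2020.

[5] V. Cohen-Addad, D. Saulpic, and C. Schwiegelshohn. Deterministic clustering in high dimensional spaces: sketches and approximation. arXiv:2310.04076, 2023.

[6] I. Diakonikolas, D. M. Kane, J. C. H. Lee, and T. Pittas. Clustering mixtures of bounded covariance distributions under optimal separation. arXiv:2312.11769, 2023.

[7] D. Dubhashi and A. Panconesi. *Concentration of Measure for the Analysis of Randomized Algorithms*. Cambridge University Press, 2009.

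[8] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38, 1985.

[9] K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM*, 48(2), 2001.

[10] T. Kanungo, D. M. Mount, N. S. Netanyahu, C. D. Piatko, R. Silverman, and A. Y. Wu. A local search approximation algorithm for k-means clustering. *Computational Geometry*, 28, 2004.

[11] A. Kumar and R. Kannan. Clustering with spectral norm and the k-means algorithm. In *FOCS*, 2010.

[12] S. Lloyd. Least squares quantization in PCM. *IEEE Transactions on Information Theory*, 28(2), 1982.

[13] M. Mahajan, P. Nimbhorkar, and K. Varadarajan. The planar k-means problem is NP-hard. In *WALCOM*, 2009.

[14] R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM J. Computing*, 32(3), 2003.

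[15] R. Ostrovsky, Y. Rabani, L. J. Schulman, and C. Swamy. The effectiveness of Lloyd-type methods for the k-means problem. *J. ACM*, 59(6), 2012.

[16] O. Regev and A. Vijayaraghavan. On learning mixtures of well-separated Gaussians. In *FOCS*, 2017.

[17] C. Tang and C. Monteleoni. On Lloyd's algorithm: new theoretical insights for clustering in practice. In *AISTATS*, PMLR 51:1280–1289, 2016.

[18] R. L. Thorndike. Who belongs in the family? *Psychometrika*, 18, 1953.
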